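\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\Dexp}{\tilde{\mathcal D}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\Mis}{\mathrm{Mis}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thetahat}{\hat\theta_{\mathrm{PO}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Plug-in Performative Optimization\\ with Best-in-Class Misspecification}
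\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative prediction, the data distribution depends on the deployed predictor. Plug-in performative optimization fits a parametric model of this dependence and minimizes the risk under the fitted model. Lin and Zrnic bounded its excess risk by twice a misspecification error plus $\tilde O(n^{-1/2})$. Their bound requires a convex, identifiable fitting problem, and it measures misspecification at the limit of the fit, which can be far worse than the best available model. We prove bounds in terms of the misspecification $\eta$ of the \emph{best} model. For bounded losses they require nothing of the true feedback. If the model is analytic in its parameter, a new fitting rule gives excess risk $(4+\gamma)\eta+O(n^{-1/2})$ for any $\gamma>0$, and a validation step improves this to $(2+\gamma)\eta+O(n^{-1/2})$. The constants $4$ and $2$ are optimal for nonadaptive and adaptive deployments, respectively. For models of any finite smoothness, we show that the minimax excess risk is $2\eta$ plus a remainder that we determine up to constant factors.
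\end{abstract}

\section{Introduction}

A deployed predictor often changes the population it is applied to. Borrowers adjust to a credit score, and drivers respond to a traffic forecast. \emph{Performative prediction}~\cite{perdomo} describes this through a distribution map: deploying $\theta\in\Theta$ produces data from $\D(\theta)$. The performative risk and the excess risk of $\theta$ are
\[
\PR(\theta)=\E_{z\sim\D(\theta)}[\ell(z;\theta)],\qquad \Exc(\theta)=\PR(\theta)-\inf_{\theta'\in\Theta}\PR(\theta').
\]
The map $\D$ is unknown. The learner has $n$ deployments, each of which returns one sample.

Lin and Zrnic~\cite{lz} showed that an imperfect model of $\D$ can make this problem much easier. Their learner chooses a \emph{distribution atlas} $\{\D_\beta\}_{\beta\in\B}$, with $\B\subset\R^d$ and risks $\PR^\beta(\theta)=\E_{z\sim\D_\beta(\theta)}[\ell(z;\theta)]$. It fits $\hat\beta$ by empirical risk minimization (ERM) and returns a minimizer $\thetahat$ of $\PR^{\hat\beta}$. Write
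\[
\Mis(\beta)=\sup_{\theta\in\Theta}|\PR^\beta(\theta)-\PR(\theta)|,
\]
and let $\beta^*$ be the large-sample limit of $\hat\beta$. If $\PR^\beta(\theta)$ is $\Lambda$-Lipschitz in $\beta$, their main result~\cite[Theorems 1--3]{lz} gives, for large enough $n$ and with probability $1-\delta$,
\begin{equation}\label{eq:lz}
\Exc(\thetahat)\le 2\,\Mis(\beta^*)+C'\Lambda\sqrt{\frac{(d+\log(1/\delta))\log n}{n}}.
\end{equation}
It assumes, among other things, that the population fitting loss is convex, and strongly convex at $\beta^*$.

This leaves two gaps. First, $\beta^*$ depends on the fitting loss and on the exploration distribution, and $\Mis(\beta^*)$ can be of constant order even when the atlas contains an almost perfect model. Second, the assumptions concern expectations under the unknown map, and they exclude atlases with unidentifiable parameters, such as neural networks. We therefore ask: \emph{how close can a learner come to the guarantee of the best model in the atlas, under conditions on the atlas alone?}

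\subsection{Our contribution}

We answer this question in terms of the \emph{best-in-class misspecification}
\[
\eta=\inf_{\beta\in\B}\Mis(\beta).
\]

\begin{theorem}[Informal]\label{thm:informal}
Let the loss be bounded, and let $\Theta$ and the true map be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item Suppose the atlas is analytic in $\beta$, and let $\gamma>0$. The plug-in protocol with a suitable fitting rule, and a version with validation, achieve respectively
\[
\Exc\le(4+\gamma)\eta+O(n^{-1/2})\qquad\text{and}\qquad \Exc\le(2+\gamma)\eta+O(n^{-1/2}).
\]
Neither needs to know $\eta$. No nonadaptive procedure can improve the $4$, and no procedure can improve the $2$.
\item Over atlases that are $s$-smooth in $\beta$, the minimax excess risk at misspecification level $\eta$ is
\[
2\eta+\begin{cases}
\Theta\big(n^{-\frac{s}{2s+d}}\big), & s\le2,\\[2pt]
\Theta\big(n^{-\frac{s}{2s+d}}+\eta^{\frac{d(1-2/s)}{d+4}}\,n^{-\frac{2}{d+4}}\big), & s>2.
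\end{cases}
\]
Every analytic atlas satisfies the upper bound with $s=\infty$, and quadratic atlases attain it.
\end{enumerate}
\end{theorem}

For analytic atlases, part (a) replaces $\Mis(\beta^*)$ by $\eta$, drops convexity and identifiability, and removes the factor $\sqrt{\log n}$ from~\eqref{eq:lz}. Part (b) shows that some slack $\gamma$ is necessary: a bound of the form $2\eta+\tilde O(n^{-1/2})$ is false in general. The constants in Theorem~\ref{thm:informal} depend on $d$, and in the analytic case they depend on the atlas and are not explicit. We also prove an oracle inequality with universal constants (Theorem~\ref{thm:pilot}). It holds for all $\beta$ at once and recovers~\eqref{eq:lz} at $\beta=\beta^*$.

The main idea is to avoid estimating the parameter. For an analytic atlas, we show that finitely many deployments control the distance between any two of its risk functions, linearly and at every scale, however singular the parametrization. We then show that the models consistent with the data have only a short list of essentially different optima.

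\subsection{Related work}

\paragraph{Performative prediction.} Model-free methods have rates that deteriorate with the dimension of $\theta$~\cite{jagadeesan}, while early model-based methods assume a correct model~\cite{miller,izzo}. The closest work is~\cite{lz}, whose framework we adopt and whose discussion proposes neural-network atlases as a future direction. Zhang, Hou and Zhang~\cite{zhang} construct asymptotically efficient estimators of $\beta^*$ and of its plug-in optimum, so their misspecification error is still that of $\beta^*$. Xue and Sun~\cite{xue} optimize the worst case over a neighborhood of a nominal map. See~\cite{survey} for a recent survey. We know of no earlier bound in terms of $\eta$ for general atlases.

\paragraph{Misspecified bandits and regression.} In linear bandits, polynomially many samples amplify misspecification by roughly $\sqrt d$, and a constant factor can require exponentially many~\cite{du,lsw}. Some strong dependence on $d$ in our constants is therefore unavoidable. Maran and Szepesv\'ari reduce the amplification for structured linear and kernel models~\cite{ms1,ms2}. Liu and Wang~\cite{liuwang} treat nonlinear parametric models under correct specification and curvature conditions. The exponent $s/(2s+d)$ and the use of local polynomials are familiar from bandits whose reward is smooth in the \emph{action}~\cite{lws}. Here smoothness is in the unknown parameter, and the action set has no structure. Testing a list of candidate optima is a standard device; see, e.g.,~\cite{hw}. We implement it by median elimination~\cite{evendar}. Our fitting rule combines minimum-distance estimation~\cite{yatracos} with the optimistic bias of Kumar and Becker~\cite{kb}.

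\paragraph{Analytic and convex geometry.} Finiteness properties of analytic families have been used in system identification~\cite{sontag}, singular learning theory~\cite{watanabe} and the study of Bautin ideals~\cite{yomdin99}. Lemma~\ref{lem:division} applies Cartan's division theorem with bounds~\cite{cartan} to differences of risks; we include a proof. We also use the Yomdin--Gromov parametrization theorem~\cite{yomdin87,gromov,pw} and barycentric spanners~\cite{ak}. Lemma~\ref{lem:net} adapts the polytope approximation argument of Dudley~\cite{dudley} and Bronshtein and Ivanov~\cite{bi}.

\section{Validated plug-in protocol}

We make one assumption on the true map. It holds automatically when $|\ell|\le1$, and other scales follow by rescaling the loss.

\begin{assumption}\label{ass}
For all $\theta\in\Theta$ and $\lambda\in\R$, we have $\E_{z\sim\D(\theta)}\exp(\lambda(\ell(z;\theta)-\PR(\theta)))\le e^{\lambda^2/2}$. Moreover, $\inf_\theta\PR(\theta)>-\infty$ and $\eta\le2$.
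\end{assumption}

Assumption~\ref{ass} is in force throughout. We fix $\delta\in(0,1/3]$ and write
\[
L=\log(1/\delta),\qquad \tau=L/n,\qquad V(\beta)=\inf_{\theta\in\Theta}\PR^\beta(\theta).
\]
The next example shows how far the limit of ERM can be from the best model.

\begin{example}[A small contrarian group]\label{ex}
Let $\Theta=[-1,1]$, $\ell(z;\theta)=\operatorname{sign}(z)$ and $\D_\beta(\theta)=\mathcal N(\beta\theta,1)$ for $\beta\in[-2,2]$. Then $\PR^\beta(\theta)=2\Phi(\beta\theta)-1$, where $\Phi$ is the standard normal distribution function. For $p\in(0,0.1]$, let
\[
\D(\theta)=(1-p)\,\mathcal N(\theta,1)+p\,\mathcal N\big(-(2-p)\theta/p,\,1\big).
\]
We have $\eta\le\Mis(1)\le2p$. With uniform exploration, maximum likelihood is least squares, and it satisfies the regularity conditions of~\cite{lz}. But $\D(\theta)$ has mean $-\theta$, so $\beta^*=-1$ and $\thetahat=1$ eventually. The excess risk is then at least $\PR(1)-\PR(-1)>1$, however small $p$ is. On the same data, Theorem~\ref{thm:oneshot} below gives $9p+O(n^{-1/2})$, with a constant that does not depend on $p$.
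\end{example}

Algorithm~\ref{alg} keeps the plug-in optima of many plausible models and compares them by deployment. Each list corresponds to one guess of how wrong the atlas may be. The constant $C_0$ is universal, and the sample sizes in Step 3 are given in Appendix~\ref{app:validation}.

\begin{algorithm}[h]
\caption{Validated plug-in optimization}\label{alg}
\begin{algorithmic}[1]
\Require atlas, loss, budget $n$, confidence level $\delta$.
\State Explore with at most $n/2$ deployments and form finite nonempty lists $A_0,A_1,\ldots\subset\Theta$.
\State Set $e_j=C_0(j+1)\sqrt{\tau(|A_j|+j)}$, and discard the lists with $e_j>1$.
\State For each remaining $j$, use median elimination to find $\bar\theta_j\in A_j$ with risk within $e_j$ of the best in $A_j$. Estimate $\PR(\bar\theta_j)$ to accuracy $e_j$ by a fresh sample mean $\bar y_j$.
\State Return the $\hat\theta=\bar\theta_j$ that minimizes $\bar y_j+e_j$ (any point if no list remains).
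\end{algorithmic}
\end{algorithm}

\section{Excess risk}

Call a list $A$ \emph{$\eps$-good for $\beta$} if $\min_{\theta\in A}\PR^\beta(\theta)\le V(\beta)+\eps$. The following general bound reduces our task to constructing short good lists.

\begin{theorem}\label{thm:validation}
Step 3 of Algorithm~\ref{alg} uses at most $n/2$ deployments. Conditionally on the lists, with probability at least $1-\delta/2$,
\[
\Exc(\hat\theta)\le2\,\Mis(\beta)+\eps+3e_j
\]
for all $\beta\in\B$, $\eps\ge0$ and $j$ such that $e_j\le1$ and $A_j$ is $\eps$-good for $\beta$.
\end{theorem}

Section~\ref{sec:pilot} builds the lists around a given estimate, and Section~\ref{sec:smooth} builds them from the atlas alone. Section~\ref{sec:oneshot} treats the protocol without validation. Section~\ref{sec:lower} gives the lower bounds.

\subsection{Lipschitz atlases with a pilot estimate}\label{sec:pilot}

Let $\omega(x)=(1+x)^{d/(d+2)}(\log(e+x))^{2/(d+2)}$, and note that $\omega(x)\le1+x$.

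\begin{theorem}\label{thm:pilot}
Suppose that $\beta\mapsto\PR^\beta(\theta)$ is $\Lambda$-Lipschitz for every $\theta$, in some fixed norm on $\R^d$. Let $\hat\beta\in\B$ be any estimate computed from $n/2$ deployments. There are lists for which, with probability at least $1-\delta$,
\[
\Exc(\hat\theta)\le2\,\Mis(\beta)+C\sqrt\tau\;\omega\Big(\frac{\Lambda\|\beta-\hat\beta\|}{\sqrt\tau}\Big)
\]
for all $\beta\in\B$ for which the last term is at most $2$. The constant $C$ is universal.
\end{theorem}

The restriction on the last term is unnecessary when $|\ell|\le1$, since then $\Exc\le2$. At $\beta=\beta^*$, the bound is at most $2\,\Mis(\beta^*)+C\Lambda\|\hat\beta-\beta^*\|+C\sqrt\tau$. Under the hypotheses of~\cite{lz}, their Lemma 1 turns this into~\eqref{eq:lz}, up to the value of $C'$. In their notation, the total-variation case has $\Mis(\beta^*)\le2B_\ell\eta_{\mathrm{TV}}$ and $\Lambda=2B_\ell\epsilon_{\mathrm{TV}}$, and the Wasserstein case has $\Mis(\beta^*)\le L_z\eta_W$ and $\Lambda=L_z\epsilon_W$. For bounded $\B$, the last term also vanishes uniformly in $\beta$ as $n\to\infty$. The large-sample guarantee thus improves from $2\,\Mis(\beta^*)$ to $2\eta$.

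\subsection{Smooth and analytic atlases}\label{sec:smooth}

From now on, we rescale so that $\B\subseteq Q=[0,1]^d$.

\begin{definition}[Smoothness]\label{def}
Let $f_\theta:Q\to\R$, $\theta\in\Theta$, be functions with $f_\theta(\beta)=\PR^\beta(\theta)$ for $\beta\in\B$.
\begin{enumerate}[label=(\alph*)]
\item Let $0<s<\infty$ and $k=\lceil s\rceil-1$. The atlas is \emph{$(s,H)$-smooth} if every $f_\theta$ is $C^k$, its partial derivatives of orders $1,\dots,k$ are bounded by $H$, and those of order $k$ are $(s-k)$-H\"older with constant $H$.
\item The atlas is \emph{analytic} if the functions $f_\theta-f_\theta(0)$ extend to uniformly bounded holomorphic functions on a common open neighborhood $U\subset\mathbb C^d$ of $Q$. We then write $s=\infty$ and $1/s=0$.
\end{enumerate}
\end{definition}

These conditions involve only the atlas and the loss, and they impose no regularity in $\theta$. The smoothness conditions of~\cite{lz} give $s=1$, by Lipschitz extension from $\B$ to $Q$.

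The first lemma takes the place of identifiability. Write $F_\theta(\beta,\beta')=f_\theta(\beta)-f_\theta(\beta')$.

\begin{lemma}\label{lem:division}
For an analytic atlas, there are $\vartheta_1,\dots,\vartheta_m\in\Theta$ and smooth functions $h_{\theta,i}:\R^{2d}\to\R$ such that
\[
F_\theta=\sum_{i=1}^m h_{\theta,i}F_{\vartheta_i}\quad\text{on }Q\times Q,\qquad\text{for every }\theta\in\Theta.
\]
The functions $h_{\theta,i}$ and their first and second derivatives are bounded uniformly in $\theta$.
\end{lemma}

The second lemma constructs a list for a given guess $\rho$ of the misspecification.

\begin{lemma}\label{lem:list}
Let $2<s\le\infty$. There is a constant $C_1\ge1$ with the following property. For $0<\eps\le\rho\le4$, at most $C_1\rho^{-2-d/s}L$ nonadaptive deployments suffice to construct a list $A$ with
\[
1\le|A|\le C_1\rho^{-d/s}(\rho/\eps)^{d/2}.
\]
For each $\beta\in\B$ with $\Mis(\beta)\le\rho$, this list is $\eps$-good for $\beta$ with probability at least $1-\delta/2$.
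\end{lemma}

Balancing the accuracy of the list against the cost of validating it leads to the rate
\[
R_s(\eta,\tau)=\eps_*\Big(1+\frac{\eta}{\eps_*}\Big)^{\alpha},\qquad \eps_*=\tau^{\frac1{2+d/s}},\qquad \alpha=\max\Big\{0,\frac{d(1-2/s)}{d+4}\Big\}.
\]
For $s>2$, this is within a factor $2$ of $\eps_*+\eta^\alpha\tau^{2/(d+4)}$.

\begin{theorem}\label{thm:main}
Let the atlas be $(s,H)$-smooth or analytic. There is a constant $C$ such that, for $n\ge CL$, Algorithm~\ref{alg} with suitable lists satisfies the following with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item If $s\le2$, then without knowledge of $\eta$,
\[\Exc(\hat\theta)\le2\eta+C\eps_*.\]
\item If $s>2$ and the learner is given a number $\bar\eta\in[\eta,2]$, then
\[\Exc(\hat\theta)\le2\eta+CR_s(\bar\eta,\tau).\]
\item If $s>2$, then without knowledge of $\eta$,
\[\Exc(\hat\theta)\le2\eta+CR_s(\eta,\tau)\log(e+\eta/\eps_*).\]
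\end{enumerate}
The constant $C$ depends only on $(d,s,H)$ if $s<\infty$, and only on the family $\{f_\theta\}$ if $s=\infty$.
\end{theorem}

Since $\alpha<1$, we have $C(1+x)^\alpha\log(e+x)\le\gamma x+C_\gamma$ for all $x\ge0$. This gives a bound with no logarithmic factor in $n$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, without knowledge of $\eta$ and with probability at least $1-\delta$,
\[
\Exc(\hat\theta)\le(2+\gamma)\eta+C_\gamma\Big(\frac{\log(1/\delta)}{n}\Big)^{\frac1{2+d/s}}\qquad\text{for all }\gamma>0.
\]
For an analytic atlas, the last term is $C_\gamma\sqrt{\log(1/\delta)/n}$.
\end{corollary}

\subsection{Plug-in optimization without validation}\label{sec:oneshot}

We return to the protocol of~\cite{lz}, in which $\theta_1,\dots,\theta_n$ are drawn independently from an exploration distribution $\Dexp$ and $z_t\sim\D(\theta_t)$. We change only the fitting rule.

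\begin{definition}[Coverage]
The distribution $\Dexp$ \emph{covers} the atlas if, for all $\theta\in\Theta$ and $r>0$, the set $\{\theta':\sup_Q|f_{\theta'}-f_\theta|\le r\}$ contains a measurable set of positive probability.
\end{definition}

A covering distribution always exists, because $C(Q)$ is separable. The functions $f_\theta$ of an analytic atlas are uniformly Lipschitz. Hence, if $\Theta$ is a subset of a Euclidean space and $f_\theta(\beta)$ is continuous in $\theta$, then every distribution with full support covers the atlas.

\begin{lemma}\label{lem:norming}
Let $\Dexp$ cover an analytic atlas, let $\kappa\in(0,1)$, and put $G=\sup_\theta|F_\theta|$, a function on $Q\times Q$. There are sets $N_1,\dots,N_p\subseteq\Theta$ of positive probability such that, for every $\theta\in\Theta$, some index $i$ satisfies
\[
|F_\theta-F_{\theta'}|\le\kappa G\quad\text{on }Q\times Q,\qquad\text{for all }\theta'\in N_i.
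\]
\end{lemma}

Given $\gamma>0$, set $\lambda=1+\gamma/2$ and take these sets for $\kappa=1-1/\lambda$. Let $I_i=\{t:\theta_t\in N_i\}$, and read empty averages as zero. Define
\begin{equation}\label{eq:fit}
\res(\beta)=\max_{i\le p}\Big|\frac1{|I_i|}\sum_{t\in I_i}\big(\ell(z_t;\theta_t)-\PR^\beta(\theta_t)\big)\Big|,\qquad
\hat\beta=\argmin_{\beta\in\B}\big\{V(\beta)+\lambda\,\res(\beta)\big\}.
\end{equation}
Among models that fit equally well, this rule prefers the one that promises the lowest risk.

\begin{theorem}\label{thm:oneshot}
Let $\Dexp$ cover an analytic atlas, and let $\gamma>0$. Let $\thetahat$ minimize $\PR^{\hat\beta}$, with $\hat\beta$ from~\eqref{eq:fit}. There is a constant $C$, depending only on $\{f_\theta\}$, $\Dexp$ and $\gamma$, such that for $n\ge CL$, with probability at least $1-\delta$,
\[
\Exc(\thetahat)\le(4+\gamma)\eta+C\sqrt{\frac{\log(1/\delta)}{n}}.
\]
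\end{theorem}

\subsection{Lower bounds}\label{sec:lower}

Both lower bounds use $z\in\{-1,1\}$ and $\ell(z;\theta)=z$, and they allow randomized procedures. In this setting the absolute difference of two risks equals the Wasserstein distance, and twice the total-variation distance. The bounds therefore apply to both notions of misspecification in~\cite{lz}.

\begin{theorem}\label{thm:lower}
For $d\ge1$ and $0<s\le\infty$, there is $c>0$ with the following property. For every $n\ge1$ and $\bar\eta\in[0,1/8]$, there is an atlas on $\Theta=\B=Q$ such that every procedure with $n$ deployments has, for some true map with $\eta\le\bar\eta$,
\[
\mathbb P\big\{\Exc(\hat\theta)\ge2\bar\eta+cR_s(\bar\eta,1/n)\big\}\ge2/5.
\]
For $s<\infty$, the atlas is $(s,1)$-smooth. For $s=\infty$, it is $\PR^\beta(\theta)=a\|\theta-\beta\|^2/d$ for some $a\in(0,1/8]$, and $a=\bar\eta$ whenever $\bar\eta\ge n^{-1/2}/128$.
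\end{theorem}

The constant in Theorem~\ref{thm:main} can be taken the same for all these quadratic atlases (Appendix~\ref{app:list}). Thus parts (a) and (b) of that theorem are optimal at $\delta=1/3$, with the exact leading term. Taking $\bar\eta=1/8$ gives one fixed polynomial atlas for which the remainder beyond $2\eta$ is of order $n^{-2/(d+4)}$. So Corollary~\ref{cor} fails for $\gamma=0$.

\begin{theorem}\label{thm:lower4}
There are a polynomial atlas with $d=2$ and a constant $c>0$ with the following property. Let $0<\bar\eta\le cn^{-2/5}$. Every procedure that chooses its $n$ deployments before seeing any data has, for some true map with $\eta\le\bar\eta$,
\[
\mathbb P\{\Exc(\hat\theta)\ge4\bar\eta\}\ge2/5.
\]
\end{theorem}

Taking $\bar\eta=cn^{-2/5}$ and $n$ large shows that the factor $4+\gamma$ in Theorem~\ref{thm:oneshot} cannot be replaced by any number below $4$.

\section{Applications}

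To apply Theorems~\ref{thm:main} and~\ref{thm:oneshot}, it suffices to check Definition~\ref{def}, and coverage for the latter. We take $|\ell|\le1$ in this section, so the true map is unrestricted. The mixture and self-fulfilling prophecy atlases of~\cite{lz} are affine in $\beta$, hence analytic. We give two nonlinear examples.

\subsection{Binary strategic classification}

\paragraph{Distribution atlas.} A classifier with $\|\theta\|=1$ accepts $x$ when $\theta^\top x\ge T$. An individual $(x_0,y)$ is drawn from a base distribution and, if rejected, moves to the boundary provided that it is within distance $\beta\in[0,1]$. Under the zero-one loss,
\[
\PR^\beta(\theta)=\mathbb P\{y=1,\ \theta^\top x_0<T-\beta\}+\mathbb P\{y=0,\ \theta^\top x_0\ge T-\beta\}.
\]

\begin{claim}\label{claim:class}
If every $\theta^\top x_0$ has density at most $H$, the atlas is $(1,H)$-smooth. If $x_0=w+\sigma\xi$, where $\sigma>0$ and $\xi$ is a standard Gaussian vector independent of $(w,y)$, the atlas is analytic.
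\end{claim}

The excess risk is thus at most $2\eta+O(n^{-1/3})$ in the first case and $(2+\gamma)\eta+O(n^{-1/2})$ in the second.

\subsection{Location families and neural networks}

\paragraph{Distribution atlas.} Let $\D_\beta(\theta)$ be the law of $g_\beta(\theta)+w+\sigma\xi$. Here $w$ has any fixed law, $\sigma>0$, and $\xi$ is an independent standard Gaussian vector.

\begin{claim}\label{claim:loc}
If $\Theta\subset\R^{d_\theta}$ is bounded and $(\beta,\theta)\mapsto g_\beta(\theta)$ is real analytic on $\R^d\times\R^{d_\theta}$, then the atlas is analytic for every measurable loss with $|\ell|\le1$.
\end{claim}

This covers linear shifts, as well as networks of any fixed architecture with bounded weights and tanh, sigmoid or softplus activations. Such networks have unidentifiable weights and nonconvex fitting losses, yet they attain excess risk $(2+\gamma)\eta+O(n^{-1/2})$.

\section{Discussion}

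We have shown that a learner can compete with the best model in its atlas, and that smoothness in the model parameter determines the statistical cost of doing so. For analytic atlases, the ability to test candidates by deployment halves the optimal factor in front of the misspecification.

The results have limitations. For analytic atlases, the constants come from a compactness argument, and we have no explicit bound on them. Only Theorem~\ref{thm:pilot} retains the mild dimension dependence of~\eqref{eq:lz}. We count deployments and do not address computation. For unbounded losses, we assume subgaussian tails, which the Wasserstein bound of~\cite{lz} does not require of $\ell$. Our lower bounds use maps that are discontinuous in $\theta$; this is allowed in~\cite{lz}, but continuity of the true map could permit better guarantees.

Two questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:main}(c) is necessary, and we have not determined the optimal nonadaptive rate for finite $s>2$.

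\newpage
\appendix
\section{Proofs}

\subsection{Notation and definitions}

Constants $c,C$ may change from line to line, and they never depend on $n$, $\delta$ or the true map. Norms are Euclidean, except in Theorem~\ref{thm:pilot}. Minimizers may be replaced by $\sqrt\tau$-approximate minimizers. Selections can be made measurable by restricting $\hat\beta$ to a countable dense set and rounding sample means to a fine grid. These conventions affect only the constants.

By Assumption~\ref{ass}, an average of $k$ independent losses exceeds its mean by more than $x$ with probability at most $e^{-kx^2/2}$, and likewise for the lower tail. In any norm on $\R^d$, a subset of a ball of radius $r$ contains a $t$-net of itself with at most $(1+2r/t)^d$ points.

Let $\R_{\mathrm{an}}$ be the real field expanded by the restrictions to compact cubes of functions analytic near those cubes. This structure is o-minimal~\cite{vdd}. We use the uniform Yomdin--Gromov theorem in the following form, which follows from \cite[Corollary 5.2]{pw} by rescaling and adding dummy variables; see also~\cite{bvdd}.

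\begin{fact}\label{fact}
Let $(X_y)_{y\in Y}$ be a family of subsets of $[-1,1]^p$ that is definable in $\R_{\mathrm{an}}$, with $\dim X_y\le d$ for all $y$. There is a constant $M$, depending only on the family, such that each $X_y$ is the union of the images of at most $M$ maps $(0,1)^d\to X_y$ of class $C^2$ whose first and second derivatives are bounded by $M$.
\end{fact}

We call these maps \emph{charts}. The parameter set $Y$ need not be bounded.

\subsection{Proof of Theorem~\ref{thm:validation}}\label{app:validation}

We first recall median elimination~\cite{evendar}, with its proof for subgaussian losses. Given a list $A$ and an accuracy $a\in(0,1]$, repeat entries until the length is a power of two, at most $2|A|$. In round $r\ge1$, set $a_r=(a/4)(3/4)^{r-1}$ and $\delta_r=\delta2^{-r-2}$. Deploy each surviving entry $\lceil8a_r^{-2}\log(3/\delta_r)\rceil$ times, and keep the half with the smallest sample means. Stop when one entry remains.

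Suppose the best surviving risk rises by more than $a_r$ in round $r$. Then either the sample mean of the best entry is too high by more than $a_r/2$, or at least half of the sample means are too low by more than $a_r/2$. The first event has probability at most $\delta_r/3$. By Markov's inequality, the second has probability at most $2\delta_r/3$. Summing over rounds, the final entry is within $a$ of the best in $A$ with probability at least $1-\delta/4$. The number of deployments is at most
\[
C|A|a^{-2}\sum_{r\ge1}(8/9)^r(r+L)\le C|A|L/a^2.
\]

Apply this to each retained $A_j$ with $a=e_j$, and compute $\bar y_j$ from $\lceil2e_j^{-2}\log(2^{j+4}/\delta)\rceil$ further samples. For a large universal $C_0$, the total cost is at most
\[
\sum_j\frac{C(|A_j|+j)L}{e_j^2}\le\frac{Cn}{C_0^2}\sum_{j\ge0}\frac1{(j+1)^2}\le\frac n2.
\]
Only finitely many lists are retained. Among them, let $j^\circ$ minimize $\min_{A_j}\PR+3e_j$; this index is determined by the lists. With probability at least $1-\delta/2$, median elimination succeeds on $A_{j^\circ}$ and $|\bar y_j-\PR(\bar\theta_j)|\le e_j$ for all $j$. On that event,
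\[
\PR(\hat\theta)\le\min_j(\bar y_j+e_j)\le\PR(\bar\theta_{j^\circ})+2e_{j^\circ}\le\min_j\Big\{\min_{A_j}\PR+3e_j\Big\}.
\]
Finally, if $A_j$ is $\eps$-good for $\beta$, then $\min_{A_j}\PR\le V(\beta)+\eps+\Mis(\beta)\le\inf\PR+2\,\Mis(\beta)+\eps$.\qed

\subsection{Proof of Theorem~\ref{thm:pilot}}

For $j\ge0$, define
\[
\B_j=\{\beta\in\B:\Lambda\|\beta-\hat\beta\|\le2^j\sqrt\tau\},\qquad \kappa_j=\Big(\frac{2^j}{j+1}\Big)^{\frac2{d+2}}\ge1,\qquad w_j=\frac{2^j}{\kappa_j}=(j+1)\kappa_j^{d/2}.
\]
In the norm $\Lambda\|\cdot\|$, the set $\B_j$ has a $4w_j\sqrt\tau$-net with at most $\kappa_j^d$ points. Indeed, the point $\hat\beta$ suffices if $\kappa_j<2$, and otherwise the volume bound gives $(1+\kappa_j/2)^d\le\kappa_j^d$.

Let $A_j$ contain one $\sqrt\tau$-minimizer of $\PR^b$ for each net point $b$. By the Lipschitz assumption, $A_j$ is $(8w_j+1)\sqrt\tau$-good for every $\beta\in\B_j$. Since $w_j\ge2^{j/3}$,
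\[
e_j\le C_0\sqrt\tau\big(w_j+(j+1)\sqrt j\big)\le Cw_j\sqrt\tau.
\]
Given $\beta$, put $x=\Lambda\|\beta-\hat\beta\|/\sqrt\tau$ and take the least $j\ge0$ with $2^j\ge x$. Then $\beta\in\B_j$ and
\[
w_j=2^{jd/(d+2)}(j+1)^{2/(d+2)}\le C\omega(x).
\]
If the universal constant in the statement is large enough, the restriction on the last term implies $e_j\le1$. Theorem~\ref{thm:validation} gives the bound.\qed

\subsection{Proof of Lemma~\ref{lem:division}}

The functions $F_\theta$ extend to uniformly bounded holomorphic functions on $W=U\times U$. Fix $x\in Q\times Q$ and a complex ball $B(x,r)\subset W$. The ring of holomorphic germs at $x$ is a Noetherian local ring; let $\mathfrak m$ be its maximal ideal. The ideal $I$ generated by the germs of all the $F_\theta$ is generated by finitely many of them, say $F_{\vartheta_1},\dots,F_{\vartheta_m}$.

Let $X$ be the space of bounded holomorphic functions on $W$ whose germ at $x$ lies in $I$, with the supremum norm. Krull's intersection theorem gives $I=\bigcap_k(I+\mathfrak m^k)$. Membership in $I+\mathfrak m^k$ is a linear condition on finitely many Taylor coefficients at $x$, and so it is preserved under uniform limits. Hence $X$ is a Banach space.

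For $k\ge1$, let $X_k$ consist of those $F\in X$ that can be written on $B(x,r/k)$ as $\sum_ih_iF_{\vartheta_i}$, with $h_i$ holomorphic and $|h_i|\le k$ there. Each $X_k$ is convex and symmetric, and it is closed by Montel's theorem. Their union is $X$. By Baire's theorem some $X_k$ has an interior point, and therefore contains a ball about the origin.

The $F_\theta$ form a bounded subset of $X$. By scaling, each of them has a representation on this same ball $B(x,r/k)$, with coefficients bounded uniformly in $\theta$. Cauchy's estimates bound the first and second derivatives of the coefficients on $B(x,r/(2k))$.

Finitely many of these smaller balls cover $Q\times Q$. Take the union of their sets of generators, and combine the representations by a smooth partition of unity on $Q\times Q$ with compact supports in the balls. Since all $F_\theta$ are real on $Q\times Q$, we may replace the coefficients by their real parts.\qed

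\subsection{Proof of Lemma~\ref{lem:list}}\label{app:list}

We begin with a deterministic bound on the number of predictors needed to serve a smooth family of models.

\begin{lemma}\label{lem:net}
Let $T\subseteq[0,1]^d$, $q\in(0,2]$ and $0<\eps\le R$. Let $g_\theta:T\to\R$, $\theta\in\Theta$, have a finite pointwise infimum $g$. Suppose that for all $\theta$ and $t\in T$ there is a vector $p_\theta(t)$ of norm at most $R$ such that
\[
g_\theta(t')\le g_\theta(t)+\langle p_\theta(t),t'-t\rangle+R\|t'-t\|^q\qquad\text{for all }t'\in T.
\]
Then some $A\subseteq\Theta$ with $|A|\le C(d,q)(R/\eps)^{d/q}$ satisfies $\min_{\theta\in A}g_\theta\le g+\eps$ on $T$.
\end{lemma}

\begin{proof}
Put $R'=R(8R/\eps)^{2/q-1}\ge R$. Splitting at $x=(\eps/(8R))^{1/q}$ shows that $Rx^q\le\eps/8+R'x^2$ for all $x\ge0$. For each $t$, choose $\theta(t)$ with $g_{\theta(t)}(t)\le g(t)+\eps/8$. Set $p(t)=p_{\theta(t)}(t)$ and $\Psi(t)=3R't-p(t)$. For $t,t'\in T$ and $\Delta=t'-t$,
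\begin{align*}
g_{\theta(t)}(t')&\le g(t)+\eps/4+\langle p(t),\Delta\rangle+R'\|\Delta\|^2,\\
g(t)\le g_{\theta(t')}(t)&\le g(t')+\eps/4-\langle p(t'),\Delta\rangle+R'\|\Delta\|^2.
\end{align*}
Combining the two lines gives
\[
g_{\theta(t)}(t')-g(t')\le\frac\eps2+\langle\Psi(t')-\Psi(t),\Delta\rangle-R'\|\Delta\|^2\le\frac\eps2+\frac{\|\Psi(t')-\Psi(t)\|^2}{4R'}.
\]
The set $\Psi(T)$ lies in a ball of radius $4\sqrt dR'$. It therefore contains a $\sqrt{2R'\eps}$-net $\{\Psi(t_i)\}$ of size at most $C(R'/\eps)^{d/2}\le C(R/\eps)^{d/q}$. Take $A=\{\theta(t_i)\}$.
\end{proof}

In our applications the infimum is finite, because $\eta<\infty$, $\inf\PR>-\infty$, and the $F_\theta$ are uniformly bounded. In both cases below, we cover the parameters consistent with the data by charts along which every risk has first and second derivatives $O(\rho)$. If the resulting list is empty, we add an arbitrary point.

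\paragraph{Analytic atlases.} Deploy each $\vartheta_i$ from Lemma~\ref{lem:division} exactly $\lceil2\rho^{-2}\log(4m/\delta)\rceil$ times, and let $y_i$ be the mean loss. Since $\rho\le4$ and $L\ge1$, this costs at most $C\rho^{-2}L$ deployments. Choose $b\in Q$ with $|f_{\vartheta_i}(b)-y_i|\le2\rho$ for all $i$; if there is none, return an arbitrary point. Define
\[
X_{b,\rho}=\big\{(u,v)\in Q\times[-1,1]^m:\ f_{\vartheta_i}(u)-f_{\vartheta_i}(b)=4\rho v_i\text{ for all }i\big\}.
\]
These sets form a definable family indexed by $(b,\rho)\in Q\times(0,\infty)$. Each is a graph over a subset of $Q$, so it has dimension at most $d$. Cover $X_{b,\rho}$ by the charts of Fact~\ref{fact}. Along a chart $t\mapsto(u(t),v(t))$, Lemma~\ref{lem:division} gives
\[
g_\theta(t):=f_\theta(u(t))=f_\theta(b)+4\rho\sum_{i=1}^mh_{\theta,i}(u(t),b)\,v_i(t).
\]
The first and second derivatives of $g_\theta$ are thus bounded by $C\rho$, uniformly in $\theta$ and $b$. By Taylor's theorem, Lemma~\ref{lem:net} applies with $q=2$ and $R=C\rho\ge\eps$. Let $A$ be the union of the resulting lists over the charts. Then $|A|\le C(\rho/\eps)^{d/2}$.

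Now let $\Mis(\beta)\le\rho$. With probability at least $1-\delta/2$, every $y_i$ is within $\rho$ of $\PR(\vartheta_i)$. Then $\beta$ is itself an admissible choice of $b$. So $b$ exists, and $|f_{\vartheta_i}(\beta)-f_{\vartheta_i}(b)|\le4\rho$ for all $i$. Hence $\beta=u(t)$ for some chart and some $t$, and $A$ is $\eps$-good for $\beta$.

Multiplying all $f_\theta$ by a common positive number changes neither the functions $h_{\theta,i}$ nor the collection of sets $X_{b,\rho}$. It therefore leaves $C_1$, and with it the constant in Theorem~\ref{thm:main}, unchanged.

\paragraph{Finite smoothness.} Let $k=\lceil s\rceil-1\ge2$ and $m_0=\binom{d+k}{d}$. Split $Q$ into cubes of side $h=1/\lceil\rho^{-1/s}\rceil$. There are at most $C\rho^{-d/s}$ of them. We construct a list for each cube and take the union.

Fix a cube $b+hQ$, and write
\[
f_\theta(b+hu)=P_\theta(u)+E_\theta(u),\qquad u\in Q,
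\]
where $P_\theta$ is the Taylor polynomial of degree $k$ at $u=0$. Taylor's theorem bounds $E_\theta$ and its first and second derivatives in $u$ by $CHh^s\le C\rho$.

The polynomials $P_\theta-P_\theta(0)$ form a bounded set whose span has dimension $m\le m_0$. Choose $\vartheta_1,\dots,\vartheta_m$ so that the determinant of the corresponding polynomials, in a fixed basis of this span, is at least half of its supremum in absolute value. Cramer's rule gives constants $c_\theta$ and $a_{\theta,i}$ with
\[
P_\theta=c_\theta+\sum_{i=1}^ma_{\theta,i}P_{\vartheta_i},\qquad|a_{\theta,i}|\le2.
\]
Deploy each $\vartheta_i$ exactly $\lceil2\rho^{-2}\log(4m_0/\delta)\rceil$ times, and let $y_i$ be the mean loss. Over all cubes, this costs at most $C\rho^{-2-d/s}L$ deployments. Choose $C_2=C_2(d,s,H)$ such that $C_2\rho\ge2\rho+\sup_{\theta,u}|E_\theta(u)|$, and define
\[
X=\big\{(u,v)\in Q\times[-1,1]^m:\ P_{\vartheta_i}(u)=y_i+C_2\rho v_i\text{ for all }i\big\}.
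\]
This is the part of the graph of a polynomial map of degree at most $k$ that lies in a fixed box. For each $m\le m_0$, such sets form one semialgebraic family, indexed by the coefficients. So Fact~\ref{fact} applies with $M=M(d,k)$. Along a chart,
\[
g_\theta(t):=f_\theta(b+hu(t))=c_\theta+\sum_ia_{\theta,i}y_i+C_2\rho\sum_ia_{\theta,i}v_i(t)+E_\theta(u(t)).
\]
Again the first and second derivatives are bounded by $C\rho$. Lemma~\ref{lem:net} gives a list of size at most $C(\rho/\eps)^{d/2}$ for the cube, and hence the stated bound on $|A|$.

Let $\Mis(\beta)\le\rho$, and fix a cube containing $\beta$, say $\beta=b+hu$. With probability at least $1-\delta/2$, the means for this one cube are all within $\rho$ of their expectations. Then $|P_{\vartheta_i}(u)-y_i|\le C_2\rho$ for all $i$. So $u=u(t)$ for some chart and some $t$, and $A$ is $\eps$-good for $\beta$. All constants depend only on $(d,s,H)$.\qed

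\subsection{Proof of Theorem~\ref{thm:main}}

The condition $n\ge CL$ lets us assume that $\eps_*$ is smaller than any given constant. Recall that $\tau=\eps_*^{2+d/s}$.

\paragraph{Part (a).} Apply Lemma~\ref{lem:net} to $g_\theta=f_\theta$ on $Q$, with $q=s$, $R=C(1+H)$ and $\eps=\eps_*$. We take $p_\theta=0$ if $s\le1$ and $p_\theta=\nabla f_\theta$ otherwise. Without any data, this gives a list $A_0$ of size at most $C\eps_*^{-d/s}$ that is $\eps_*$-good for every $\beta$. Then $e_0\le C\eps_*\le1$. Apply Theorem~\ref{thm:validation} and take the infimum over $\beta$.

\paragraph{Part (c).} Here $0<\alpha<1$ and
\begin{equation}\label{eq:alpha}
\alpha(2+d/2)=d/2-d/s.
\end{equation}
Put $x_j=2^j\sqrt{3C_1}$, $\rho_j=\eps_*x_j$ and $\eps_j=\eps_*x_j^\alpha\le\rho_j$. Let $J$ be the first index with $\rho_J>2$, so that $\rho_J\le4$. For $0\le j\le J$, construct $A_j$ by Lemma~\ref{lem:list} with parameters $(\eps_j,\rho_j)$. The number of deployments is at most
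\[
\sum_jC_1\rho_j^{-2-d/s}L=C_1n\sum_jx_j^{-2-d/s}\le\frac n3\sum_{j\ge0}4^{-j}\le\frac n2.
\]
By~\eqref{eq:alpha},
\[
\tau|A_j|\le C_1\eps_*^2x_j^{-d/s+(1-\alpha)d/2}=C_1\eps_j^2.
\]
Also $\tau j\le\eps_*^2j\le C\eps_j^2$, because $\alpha>0$. Therefore, for all $j\le J$,
\[
e_j\le C(j+1)\eps_j\le C\eps_*^{1-\alpha}\log(e/\eps_*)\le1.
\]
Let $j$ be the first index with $\rho_j>\eta$. Then $j\le J$ and $x_j\le C(1+\eta/\eps_*)$, so
\[
\eps_j\le CR_s(\eta,\tau),\qquad j+1\le C\log(e+\eta/\eps_*).
\]
Fix $\beta\in\B$ with $\Mis(\beta)\le\min\{\rho_j,\eta+\eps_*\}$. By Lemma~\ref{lem:list} and Theorem~\ref{thm:validation}, with probability at least $1-\delta$,
\[
\Exc(\hat\theta)\le2\eta+2\eps_*+\eps_j+3e_j.
\]
This proves (c).

\paragraph{Part (b).} Let $j$ be the first index with $\rho_j>\bar\eta$. Construct only the list for $(\eps_j,\rho_j)$, and label it $A_0$. Now $e_0\le C\eps_j\le1$ and $\eps_j\le CR_s(\bar\eta,\tau)$. The same choice of $\beta$ completes the proof.\qed

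\subsection{Proof of Lemma~\ref{lem:norming}}

Define a pseudometric on $\Theta$ by
\[
\mathsf d(\theta,\theta')=\inf\{c\ge0:|F_\theta-F_{\theta'}|\le cG\text{ on }Q\times Q\}.
\]
Let $\|\cdot\|_\infty$ be the supremum norm on $Q\times Q$. Since $|F_{\vartheta_i}|\le G$, Lemma~\ref{lem:division} gives $\mathsf d(\theta,\theta')\le\sum_i\|h_{\theta,i}-h_{\theta',i}\|_\infty$. By the Arzel\`a--Ascoli theorem, $(\Theta,\mathsf d)$ is totally bounded.

We claim that if $f_{\theta_k}\to f_\theta$ uniformly on $Q$, then $\mathsf d(\theta_k,\theta)\to0$. Every subsequence has a further subsequence along which each $h_{\theta_k,i}$ converges uniformly on $Q\times Q$, say to $h_i$. Passing to the limit in Lemma~\ref{lem:division} gives $F_\theta=\sum_ih_iF_{\vartheta_i}$. Hence $\mathsf d(\theta_k,\theta)\le\sum_i\|h_{\theta_k,i}-h_i\|_\infty\to0$ along the further subsequence, which proves the claim.

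Consequently, every $\mathsf d$-ball of positive radius about $\theta$ contains $\{\theta':\sup_Q|f_{\theta'}-f_\theta|\le r\}$ for some $r>0$. By coverage, it contains a set of positive probability. Take a finite $\kappa/2$-net of $(\Theta,\mathsf d)$, and let $N_i$ be such a set inside the ball of radius $\kappa/2$ about the $i$th net point. The triangle inequality completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:oneshot}}

Let $\pi_0=\min_i\Dexp(N_i)$ and $\nu=2\sqrt{\log(4p/\delta)/(n\pi_0)}$. If $n\ge8\log(2p/\delta)/\pi_0$, Chernoff's bound gives $|I_i|\ge n\pi_0/2$ for all $i$, with probability at least $1-\delta/2$. Condition on such deployments. With probability at least $1-\delta/2$, the average of $\ell(z_t;\theta_t)-\PR(\theta_t)$ over each $I_i$ is at most $\nu$ in absolute value. On this event,
\[
\res(\beta)\le\Mis(\beta)+\nu\qquad\text{for all }\beta\in\B.
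\]
Fix $\beta\in\B$. For any $\theta$, averaging the inequality of Lemma~\ref{lem:norming} over the appropriate $I_i$ gives
\[
|F_\theta(\beta,\hat\beta)|\le\Big|\frac1{|I_i|}\sum_{t\in I_i}F_{\theta_t}(\beta,\hat\beta)\Big|+\kappa G(\beta,\hat\beta)\le\res(\beta)+\res(\hat\beta)+\kappa G(\beta,\hat\beta).
\]
Since $G$ is finite, taking the supremum over $\theta$ yields $G(\beta,\hat\beta)\le\lambda(\res(\beta)+\res(\hat\beta))$. Therefore
\begin{align*}
\PR(\thetahat)&\le V(\hat\beta)+G(\beta,\hat\beta)+\Mis(\beta)\\
&\le\big(V(\hat\beta)+\lambda\,\res(\hat\beta)\big)+\lambda\,\res(\beta)+\Mis(\beta)\\
&\le V(\beta)+2\lambda\,\res(\beta)+\Mis(\beta)\\
&\le\inf\PR+(2+2\lambda)\Mis(\beta)+2\lambda\nu.
\end{align*}
The third line uses the definition of $\hat\beta$. Since $2+2\lambda=4+\gamma$, it remains to take the infimum over $\beta$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

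A law on $\{-1,1\}$ is determined by its mean, so we specify maps by their risks. For means $\mu,\mu'\in[-1/2,1/2]$, the chi-squared bound gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mu,\mu')\le\frac{(\mu-\mu')^2}{1-\mu'^2}\le2(\mu-\mu')^2.
\end{equation}

\paragraph{A general construction.} Let $0<\eps\le1/8$ and $\Delta>0$, and put $v=(2\Delta)^d$. Suppose the atlas satisfies
\begin{equation}\label{eq:shape}
0\le f_\theta(\beta)\le\bar\eta+\eps,\qquad f_\beta(\beta)=0,\qquad f_\theta(\beta)\ge\eps\ \text{ if }\|\theta-\beta\|\ge\Delta,
\end{equation}
and suppose that
\begin{equation}\label{eq:small}
v\le1/4,\qquad n\eps^2v\le1/16.
\end{equation}
We show that, for some true map with $\eta\le\bar\eta$, the excess risk is $2\bar\eta+\eps$ with probability at least $1/2$.

For $\beta\in Q$, consider the true risk
\[
g_\beta(\theta)=\bar\eta+\min\{f_\theta(\beta),\eps\}\quad(\theta\ne\beta),\qquad g_\beta(\beta)=-\bar\eta.
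\]
By~\eqref{eq:shape}, we have $\Mis(\beta)\le\bar\eta$, and every $\theta$ with $\|\theta-\beta\|\ge\Delta$ has excess risk $2\bar\eta+\eps$. Let $P_\beta$ be the law of the deployments, observations and output under $g_\beta$. Let $P_\circ$ be their law under the constant risk $\bar\eta+\eps$.

Draw $\beta$ uniformly from $Q$. For a fixed $\theta$, the event $\beta=\theta$ has probability zero. Otherwise, $|g_\beta(\theta)-\bar\eta-\eps|\le\eps\,\mathbf 1\{\|\theta-\beta\|<\Delta\}$, and this indicator has mean at most $v$. The chain rule, \eqref{eq:kl} and Fubini's theorem give
\[
\E_\beta\,\mathrm{KL}(P_\circ,P_\beta)\le2n\eps^2v,\qquad\E_\beta\,P_\circ\{\|\hat\theta-\beta\|<\Delta\}\le v.
\]
By Pinsker's and Jensen's inequalities,
\[
\E_\beta\,P_\beta\{\|\hat\theta-\beta\|<\Delta\}\le v+\sqrt{n\eps^2v}\le1/2.
\]
So some $\beta$ has the required property.

It remains to choose the atlas. Below, $\eps_*=n^{-1/(2+d/s)}\le1$, and $\kappa>0$ is a small constant depending on $(d,s)$.

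\paragraph{Finite smoothness.} Let $\chi(x)=1-\exp(-\|x\|^2/(1-\|x\|^2))$ for $\|x\|<1$, and $\chi(x)=1$ otherwise. This function is smooth, $\chi(0)=0$, and $\min\{\|x\|^2,1\}\le\chi(x)\le1$. For $\eps\le a\le\bar\eta+\eps$, set
\[
f_\theta(\beta)=a\chi\big((\theta-\beta)/h\big),\qquad h=C_3a^{1/s},\qquad\Delta=h\sqrt{\eps/a}.
\]
Since $a\le1$, the atlas is $(s,1)$-smooth for a large enough $C_3=C_3(d,s)$. It satisfies~\eqref{eq:shape}, with
\[
v=(2C_3)^da^{d/s-d/2}\eps^{d/2}.
\]
Take $\eps=\kappa R_s(\bar\eta,1/n)\le2\kappa$.

If $s\le2$, let $a=\eps$. Then $v\le C\kappa^{d/s}$ and $n\eps^2v\le C\kappa^{2+d/s}$.

If $s>2$, let $a=\bar\eta+\eps$ and $x=1+\bar\eta/\eps_*$, so that $\eps=\kappa\eps_*x^\alpha$. Here $v$ is decreasing in $a$. From $a\ge\eps$, we get $v\le C\kappa^{d/s}$. From $a\ge\kappa\eps_*x$ and~\eqref{eq:alpha}, we get
\[
n\eps^2v\le Cn(\kappa\eps_*)^{2+d/s}x^{\alpha(2+d/2)+d/s-d/2}=C\kappa^{2+d/s}.
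\]
In both cases, \eqref{eq:small} holds for small $\kappa$.

\paragraph{Analytic atlases.} Let $f_\theta(\beta)=a\|\theta-\beta\|^2/d$. Here $\eps_*=n^{-1/2}$.

If $\bar\eta\ge\eps_*/128$, take $a=\bar\eta$, $\eps=\kappa\bar\eta^\alpha\eps_*^{1-\alpha}$ and $\Delta=\sqrt{d\eps/a}$. Then~\eqref{eq:shape} holds, and $\eps\ge\kappa R_\infty(\bar\eta,1/n)/129$. Moreover,
\[
v=(4d\eps/a)^{d/2}\le(512d\kappa)^{d/2},\qquad n\eps^2v=(4d)^{d/2}\kappa^{2+d/2}.
\]
So~\eqref{eq:small} holds for small $\kappa$.

If $\bar\eta<\eps_*/128$, take $a=\eps_*/8$, and consider the two well-specified maps with $\beta=0$ and $\beta=(1,\dots,1)$. The excess risks of any $\theta$ under these two maps sum to at least $a/2$. By~\eqref{eq:kl}, the divergence between the two experiments is at most $2na^2=1/32$, so their total-variation distance is at most $1/8$. Under one of them, the excess risk is therefore at least $a/4$ with probability at least $7/16$. Finally,
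\[
a/4=\eps_*/32\ge2\bar\eta+\eps_*/64\ge2\bar\eta+R_\infty(\bar\eta,1/n)/128,
\]
which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower4}}

Let $\theta=(x,\sigma)\in[0,1]\times\{-1,1\}$ and $\B=[0,1]^2$, with
\[
\PR^\beta(x,\sigma)=\tfrac14\big((x-\beta_1)^2+\sigma(2\beta_2-1)\big).
\]
Take $c\le1/8$ and put $w=\sqrt{8\bar\eta}$. The law of the deployments does not depend on the true map. By averaging over $t\in[0,1]$, we can thus fix a $t$ for which the expected number of deployments with $|x-t|\le w$ is at most $2wn$. For $\zeta\in\{-1,1\}$, consider the true risk
\[
g_\zeta(x,\sigma)=\tfrac14(x-t)^2+2\sigma\zeta\bar\eta\,\mathbf 1\{|x-t|\le w\}.
\]
The model $\beta=(t,\frac12+2\zeta\bar\eta)$ has risk $\frac14(x-t)^2+\sigma\zeta\bar\eta$, so $\eta\le\bar\eta$.

The minimum of $g_\zeta$ is $-2\bar\eta$. On the other hand, $g_\zeta(x,\zeta)\ge2\bar\eta$ for every $x$, because $w^2/4=2\bar\eta$. Hence any output with $\sigma=\zeta$ has excess risk at least $4\bar\eta$.

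By~\eqref{eq:kl}, the divergence between the two experiments is at most
\[
2wn\cdot2(4\bar\eta)^2=64\sqrt8\,n\bar\eta^{5/2}\le1/32
\]
for small $c$. Their total-variation distance is then at most $1/8$. So, for one value of $\zeta$, the output has $\sigma=\zeta$ with probability at least $7/16$.\qed

\subsection{Proof of Claim~\ref{claim:class}}

Changing $\beta$ to $\beta'$ changes the decision only when $\theta^\top x_0$ lies in an interval of length $|\beta-\beta'|$. This proves the first statement. For the second, put $S=(T-\beta-\theta^\top w)/\sigma$. Then
\[
\PR^\beta(\theta)=\E\big[\mathbf 1\{y=1\}\Phi(S)+\mathbf 1\{y=0\}(1-\Phi(S))\big].
\]
The function $\Phi$ is entire, and $|\Phi(a+ib)|\le1+|b|e^{b^2/2}$ for real $a,b$. The expectation is therefore holomorphic on the strip $|\operatorname{Im}\beta|<1$, and bounded there uniformly in $\theta$.\qed

\subsection{Proof of Claim~\ref{claim:loc}}

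The map $g$ extends to a bounded holomorphic map on a complex neighborhood of the compact set $Q\times\overline\Theta$. This neighborhood contains $U\times\Theta$ for some open $U\supset Q$. For real $\beta$, a Gaussian change of measure gives
\[
\PR^\beta(\theta)=\E\Big[\ell(w+\sigma\xi;\theta)\exp\Big(\frac{\xi^\top g_\beta(\theta)}{\sigma}-\frac{g_\beta(\theta)^\top g_\beta(\theta)}{2\sigma^2}\Big)\Big].
\]
For $\beta\in U$, the integrand is holomorphic in $\beta$ and bounded in modulus by $Ce^{C\|\xi\|}$, uniformly in $(\beta,\theta)$. This bound is integrable. Hence the right-hand side is holomorphic on $U$ and bounded uniformly in $\theta$.\qed

\end{document}
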